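# Decoys Make Bayesian Confidentiality Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian confidentiality (Zhao, Li and Wang, 2022) protects a secret that is drawn from a prior $\mu$ and placed in an otherwise arbitrary corpus. We ask how much accuracy this relaxation can buy over differential privacy. The answer is that it caps the model dimension $d$ at $\epsilon n$, where $n$ is the corpus size. For a strengthened form of the definition, we determine the minimax rates of mean estimation and convex learning up to constants: they are the differentially private rates with $d$ replaced by $\min\{d,\epsilon n\}$. Our method, **D**ecoy-**A**ugmented **T**raining (DAT), needs only samples from $\mu$, and the corpus need not resemble them. It rests on a general reduction from Bayesian confidentiality to label differential privacy with polynomially many labels. We also show that no fixed screening policy attains these rates, and that the number of decoys is nearly optimal.

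## 1 Introduction

Language models can reproduce secrets from their training text (Carlini et al., 2021). Differential privacy (DP) prevents this, at a price that grows with the model. Estimating one average gradient in $\mathbb R^d$ costs squared error of order $d\ln(1/\delta)/(\epsilon n)^2$, which is useless once $d$ exceeds $(\epsilon n)^2$.

Zhao et al. (2022) proposed protecting only the secrets. Their *Bayesian confidentiality* compares a corpus containing a random secret $x\sim\mu$ with the same corpus containing `<MASK>`. Their algorithm, CRT, screens the corpus with fixed policies, redacts part of it, and runs DP-SGD on whatever remains suspicious. This improves the privacy parameters, but the suspicious part still pays for the dimension.

For keys, reference numbers and similar secrets, we know how to sample from $\mu$. This suggests a question: *given a sampler for the secrets, how accurately can we learn from an arbitrary corpus?*

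A sampler might seem to be of little use. If $\mu$ is uniform on long strings, a policy with high recall must flag almost every string, and the samples say nothing about the corpus. Nevertheless, a sampler removes the dependence on dimension. We mix the real text with decoys drawn from $\mu$, and give the mixture to a private learner *as though it were a public vocabulary*. The vocabulary is small and contains the corpus, so learning is easy. A real secret is exchangeable with the decoys, and a short output can depend noticeably on only a few of them.

We prove four results.

1. **A general reduction.** Any label-DP learner with a short output becomes Bayesian confidential, for every prior, when it is run on such a mixture (Theorem 3).
2. **Dimension-free training.** DAT has squared gradient error $O(\ln(n/\delta)/(\epsilon n))$, whatever the dimension or the length of the text. This gives guarantees for convex and for smooth nonconvex losses (Theorem 4). The reduction also gives synthetic data for every VC class, which DP cannot (Corollary 5).
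3. **The minimax rate.** With $\kappa=\min\{d,\epsilon n\}$, the optimal convex excess risk is $\Theta\big(\sqrt{\kappa\min\{\kappa,\ln(1/\delta)\}}/(\epsilon n)\big)$ (Theorem 6).
4. **Two obstructions.** In high dimension, every method that protects a fixed flagged set with miss rate $O(1/n)$ has constant error. Reaching the optimal rate from a sampler takes $\tilde\Theta(n/\delta)$ samples at constant $\epsilon$ (Theorem 7).

To our knowledge, these are the first minimax rates for Bayesian confidentiality. The paper is theoretical, and all proofs are in the appendix.

## 2 Background & Related Work

**Distribution-dependent privacy.** Random DP (Hall et al., 2013) averages over the whole dataset. Bayesian DP (Triastcyn and Faltings, 2020) averages over the differing record, and Bayesian confidentiality descends from it. Triastcyn and Faltings use the prior to tighten the accounting of noisy SGD. Zhao et al. use it to measure the recall of a screening policy. Neither obtains dimension-free error on arbitrary corpora.

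**Dimension and domain size under DP.** The dependence on $d$ is necessary under DP (Hardt and Talwar, 2010; Bassily et al., 2014; Steinke and Ullman, 2016). On a finite domain it can be traded for a dependence on the domain size (Hardt and Rothblum, 2010; Nikolov et al., 2013; Ullman, 2015).

The closest result is that of Ghazi et al. (2024). When the sensitive part of a record takes $K$ values, they obtain convex excess risk $\tilde O\big((\ln K\ln(1/\delta))^{1/4}/\sqrt{\epsilon n}\big)$ by maintaining weights on all $K$ values. For $L$ tokens from a vocabulary $\mathcal V$, we have $K=|\mathcal V|^L$. Their error therefore grows with $L$, and their running time is exponential in $L$. Our reduction replaces $K$ by $\mathrm{poly}(n/\delta)$. Our inner learner is a variant of their vector multiplicative weights, and our packing bound follows their grouping construction.

**Public data.** Public samples can help private algorithms when they come from the same distribution as the private data (Bassily et al., 2020; Ullah et al., 2024). Our decoys are used for confidentiality and may be unrelated to the corpus.

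**Borrowed ideas.** Hiding real secrets among fake ones appears in clinical de-identification (Carrell et al., 2013) and in honeywords (Juels and Rivest, 2013). There the attacker sees the mixture and can check whether a guess occurs in it, whereas our mixture stays hidden. That a short message says little about most of its independent inputs is a standard argument (Raz, 1998; Drucker, 2012). Theorem 7 uses the fingerprinting lemma of Bun et al. (2017), with auxiliary samples handled in the spirit of Ullah et al. (2024).

## 3 The DAT Method and Theory

### 3.1 Formally defining the guarantee

Let $\mathcal X$ be a countable set of strings, and write $\bot\notin\mathcal X$ for `<MASK>`. A data point $(c,x)$ consists of an unprotected *context* $c$ and a *slot* $x\in\mathcal X\cup\{\bot\}$. A corpus is $D=((c_i,x_i))_{i\le n}$.

A slot may be a span flagged by a conservative policy. It may also be the entire data point, in which case no detector is involved. Accuracy is always measured on the corpus as given, slots included.

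For distributions $P,P'$, let
$$\Delta_\epsilon(P,P')=\sup_S\max\{P(S)-e^\epsilon P'(S),\;P'(S)-e^\epsilon P(S)\}.$$
This quantity is jointly convex and does not increase under post-processing. Chaining the defining inequalities gives
$$\Delta_{\epsilon+\eta}(P,P'')\le e^{\eta}\Delta_\epsilon(P,P')+e^{\epsilon}\Delta_\eta(P',P'').\tag{1}$$

**Definition 1 (Strong Bayesian confidentiality).** An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-confidential for $\mu$* if, for every corpus $D'$ and every masked slot $i$ of $D'$,
$$\mathbb E_{x\sim\mu}\,\Delta_\epsilon\big(\mathcal A(D'[i\leftarrow x]),\,\mathcal A(D')\big)\le\delta .$$

**Connection to the original definition.** Definition 4 of Zhao et al. averages over $x$ *before* comparing the two distributions. By convexity, Definition 1 implies it for secrets placed in slots.

Some strengthening is needed for our question to have content. An algorithm that fills each mask with a sample from $\mu$ and then publishes the corpus meets the original definition with $\epsilon=\delta=0$. Definition 1 excludes this by letting the attacker's test depend on $x$, as in the strong form of Bayesian DP.

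The prior need not be known exactly. If $\mu'\le C\mu$ pointwise, then $(\epsilon,\delta)$-confidentiality for $\mu$ gives $(\epsilon,C\delta)$-confidentiality for $\mu'$. Since our errors depend logarithmically on $1/\delta$, covering such priors costs little accuracy.

**Definition 2 (Pool learner).** A *pool learner* $\mathcal B(U,D)$ receives a finite set $U\ni\bot$ and a corpus whose slots all lie in $U$.

- It is *$(\epsilon,\delta)$-label DP* if $\Delta_\epsilon(\mathcal B(U,D),\mathcal B(U,\tilde D))\le\delta$ for every $U$ and all such corpora $D,\tilde D$ that have the same contexts and differ in one slot.
- It has *size $(m,B)$* if it outputs $m$ pairs $(i,u)\in[n]\times U$ and a message from a fixed set of at most $e^B$ elements.

A pair $(i,u)$ stands for the data point $(c_i,u)$. The learner owes no privacy to $U$.

### 3.2 Decoy-augmented training

The method has an outer step that builds a pool and an inner step that learns from it.

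> **Algorithm 1: Adding decoys**
> **Input:** corpus $D$, sampler for $\mu$, pool learner $\mathcal B$, integer $N\ge1$.
> 1. Draw $N+k$ independent decoys from $\mu$, where $k$ is the number of masked slots.
> 2. Let $U$ be the set consisting of $\bot$, the slots of $D$, and the decoys.
> 3. Return $\mathcal B(U,D)$.

For the inner step, let $\mathrm{Train}$ be any non-private, possibly randomized procedure that maps $m$ data points to a model $w$. Let $g(w,s)\in\mathbb R^d$ satisfy $\|g(w,s)\|\le1$ in the Euclidean norm, as a clipped gradient does. Write $g(w,D)$ and $g(w,\nu)$ for its averages over a corpus and over a distribution.

> **Algorithm 2: Reweighting the pool**
> **Input:** pool $U$, corpus $D$, parameters $m,T,\sigma$.
> 1. Let $\nu_i^1$ be uniform on $U$ for each $i$. Write $\nu^t$ for the law of $(i,u)$ with $i$ uniform and $u\sim\nu_i^t$.
> 2. For $t=1,\dots,T$:
>    - Draw a list $S_t$ of $m$ independent samples from $\nu^t$, and set $w_t=\mathrm{Train}(S_t)$.
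>    - Set $r_t=g(w_t,D)-g(w_t,\nu^t)$ and $\tilde r_t=r_t+\mathcal N(0,\sigma^2I)$.
>    - Set $\nu_i^{t+1}(u)\propto\nu_i^t(u)\exp\langle\tilde r_t,\,g(w_t,(c_i,u))\rangle$.
> 3. Return $S_\tau$, where $\tau$ is uniform in $[T]$.

DAT runs Algorithm 1 with Algorithm 2 as its learner, and releases $w=\mathrm{Train}(S_\tau)$. Noise enters through the sampling weights and is never added to the model.

### 3.3 Theoretical analysis

The first theorem justifies treating the pool as public.

**Theorem 3 (Reduction to label DP).** *Let $\mathcal B$ be $(\epsilon_1,\delta_1)$-label DP of size $(m,B)$, and put $M=n+N+1$. For every $\mu$ and every $\eta>0$, Algorithm 1 is $(\epsilon_1+\eta,\;e^\eta\delta_1+e^{\epsilon_1}\beta)$-confidential for $\mu$, where*
$$\beta=\frac1N\left(2m+\frac{B+m\ln(nM)}{1-e^{-\eta}}\right).$$
*Conversely, an algorithm that is $(\epsilon,\delta)$-confidential for the uniform prior on $K$ strings is $(2\epsilon,2e^\epsilon K\delta)$-label DP on those strings and $\bot$.*

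The pool has at most $M$ elements and contains every slot. So any accuracy guarantee of $\mathcal B$ for $M$ labels now holds for all corpora over $\mathcal X$.

From here on, assume $0<\epsilon\le1$, $0<\delta<1$ and $\epsilon n\ge1$. Set
$$T=\lceil\epsilon n\rceil,\qquad \sigma^2=\frac{72\,T\ln(4/\delta)}{(\epsilon n)^2},\qquad N\ge\frac{20\,m\ln(nM)}{\epsilon\delta},\tag{2}$$
taking the least such $N$. Then $N=O\big(\frac{m}{\epsilon\delta}\ln\frac{2nm}{\delta}\big)$.

**Theorem 4 (Dimension-free training).** *For every $\mu$, DAT is $(\epsilon,\delta)$-confidential for $\mu$. On every corpus,*
$$\mathbb E\|g(w,D)-g(w,\nu^\tau)\|^2\le\alpha^2:=\frac{2\ln M+144\ln(4/\delta)}{\epsilon n}=O\!\left(\frac{\ln(2nm/\delta)}{\epsilon n}\right).$$
*Write $L_D$ for the average of a loss $\ell$ over $D$. Suitable choices of $\mathrm{Train}$ give the following.*

1. *If $\|\phi(s)\|\le1$ for all $s$ and $m=T$, then $\mathbb E\|w-\phi(D)\|^2\le\alpha^2+1/m$, where $\phi(D)$ is the mean of $\phi$.*
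2. *If each $\ell(\cdot,s)$ is convex and 1-Lipschitz and $m=T$, then $\|w\|\le1$ and $\mathbb E L_D(w)-\min_{\|v\|\le1}L_D(v)\le2\alpha+1/\sqrt m$.*
3. *If each $\ell(\cdot,s)$ is nonnegative, 1-Lipschitz and $H$-smooth with $\ell(0,s)\le F$, and $m=\lceil2FHn^2\rceil$, then $\mathbb E\|\nabla L_D(w)\|^2\le2\alpha^2+2/n$.*

DAT makes $T+1$ calls to $\mathrm{Train}$ and $O(TnM)$ further gradient evaluations. Both counts are polynomial in $n$, $m$ and $1/\delta$.

The reduction applies beyond gradient methods.

**Corollary 5 (Synthetic data).** *Let $\mathcal H$ be a class of predicates on data points with VC dimension $v\ge1$, and let $\zeta\in(0,1)$. Suppose $n\ge Cv\ln(2n/\delta)/(\epsilon\zeta^3)$ for a large absolute constant $C$. For every $\mu$, there is an algorithm that is $(\epsilon,\delta)$-confidential for $\mu$ and outputs a list $S$ with $\mathbb E\sup_{h\in\mathcal H}|h(S)-h(D)|\le\zeta$ on every corpus.*

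Under DP with $\delta\ll1/n^2$, this is impossible even for thresholds on an infinite ordered set (Bun et al., 2015).

## 4 Optimality Results

### 4.1 The minimax rate

**Theorem 6.** *Let $\delta\le\min\{1/n,\epsilon^2,e^{-11}\}$, and put*
$$\kappa=\min\{d,\epsilon n\},\qquad R=\frac{\kappa\,\min\{\kappa,\ln(1/\delta)\}}{(\epsilon n)^2}.$$
*For every prior, the problems in parts 1 and 2 of Theorem 4 have $(\epsilon,\delta)$-confidential algorithms with mean squared error $O(R)$ and excess risk $O(\sqrt R)$, respectively. For some prior, feature map and loss, every $(\epsilon,\delta)$-confidential algorithm has worst-case errors $\Omega(R)$ and $\Omega(\sqrt R)$, even if it knows the prior.*

Thus, for worst-case priors, the relaxation gains nothing over DP when $d\le\epsilon n$. Beyond that point, additional dimensions are free.

### 4.2 Fixed policies and the number of decoys

Say that $\mathcal A$ *protects a fixed set* $E\subseteq\mathcal X$ if $\Delta_\epsilon(\mathcal A(D'[i\leftarrow x]),\mathcal A(D'))\le\delta$ for all $x\in E$, all $D'$ and all masked slots $i$. This is the form of guarantee that underlies Theorem 8 of Zhao et al., with $E$ the set of strings caught by CRT's policies. A DP algorithm protects $E=\mathcal X$.

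**Theorem 7.** *Take empty contexts, $\mathcal X=\{\pm1\}^d$, $\phi(x)=x/\sqrt d$ and $\phi(\bot)=0$. Let $\mathrm{err}$ denote the worst-case root mean squared error in estimating $\phi(D)$.*

1. *Let $\mu$ be uniform and $d\ge2000n^4$. If $\mathcal A$ protects a fixed set $E$ with $\mu(E)\ge1-\gamma$, then*
$$\mathrm{err}\ge\frac1{18\sqrt{1+n(\delta+\gamma)}}-\frac1{\sqrt n}.$$
2. *Suppose $\mathcal A$ sees the prior only through $Q\ge1$ independent samples and is $(\epsilon,\delta)$-confidential for every prior. If $d\ge2000(n+Q)^4$, then for some prior*
$$\mathrm{err}\ge\frac1{18\sqrt{1+n\delta+2\sqrt{n\delta Q}}}-\frac1{\sqrt n}.$$

For $\delta,\gamma\le1/n$ and large $n$, part 1 gives constant error for any fixed policy and any private optimizer. On the same problem, DAT has error $O(\sqrt{\ln(1/\delta)/(\epsilon n)})$.

For $\delta\le1/n$ and $\epsilon n\gg\ln(1/\delta)$, part 2 shows that this error requires $Q=\Omega\big(\epsilon^2n/(\delta\ln^2(1/\delta))\big)$. DAT draws $O(n\ln(1/\delta)/\delta)$ samples.

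## 5 Conclusion

A sampler for the secrets reduces confidential learning on arbitrary text to label-private learning with polynomially many labels. The resulting rates are optimal and stop growing with the dimension at $d=\epsilon n$. To attain them, the set of strings left unprotected must depend on the corpus.

## 6 Broader Impact

The guarantee covers a slot whose distribution, given the rest of the corpus, is dominated by a moderate multiple of $\mu$. Text that the decoys cannot imitate may be trained on verbatim. DAT is therefore no substitute for DP when the kinds of secret are unknown. It also does not cover a secret at an unknown position inside an arbitrary slot. Finally, $n/\delta$ decoys are expensive, and Theorem 7 shows that in the worst case this cost cannot be avoided with a sampler alone.

## A Appendix

### A.1 Proofs of the upper bounds

**Lemma 8.** *Let $Z_1,\dots,Z_{N'}$ be independent samples from $\mu$. Let $W$ be jointly distributed with them and take at most $e^\Lambda$ values. Suppose each value $\omega$ determines a set $J(\omega)\subseteq[N']$ of size at most $m$, and put $Y=(W,Z_{J(W)})$. Then*
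$$\sum_{j=1}^{N'}\mathbb E_{x\sim\mu}\,\Delta_\eta\big(\mathrm{law}(Y\mid Z_j=x),\,\mathrm{law}(Y)\big)\le2m+\frac{\Lambda}{1-e^{-\eta}}.$$

*Proof.* Fix a value $y=(\omega,z)$ of positive probability. Write $J=J(\omega)$ and $q(y)=\Pr[W=\omega\mid Z_J=z]$, so that $\Pr[Y=y]=\mu^J(z)q(y)$. Let $\mu_{j,y}$ be the law of $Z_j$ given $Y=y$.

By Bayes' rule, the law of $Z_{J^c}$ given $Y=y$ has density at most $1/q(y)$ with respect to $\mu^{J^c}$. Relative entropy to a product measure is superadditive, so
$$\sum_{j\notin J}\mathrm{KL}(\mu_{j,y}\|\mu)\le\ln(1/q(y)).$$
Moreover, $\mathbb E[1/q(Y)]\le\sum_\omega\sum_z\mu^{J(\omega)}(z)\le e^\Lambda$. Jensen's inequality gives
$$\mathbb E\sum_{j\notin J(W)}\mathrm{KL}(\mu_{j,Y}\|\mu)\le\Lambda.\tag{3}$$

Now put
$$t=\frac{\mu_{j,y}(x)}{\mu(x)}=\frac{\Pr[Y=y\mid Z_j=x]}{\Pr[Y=y]},\qquad h(t)=(t-e^\eta)_++(1-e^\eta t)_+.$$
Bounding the maximum in $\Delta_\eta$ by a sum, the $j$th term of the lemma is at most $\mathbb E\,h(t)$, where $y\sim\mathrm{law}(Y)$ and $x\sim\mu$ are independent.

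For $j\in J$, use $h(t)\le t+1$, which gives $\mathbb E_xh(t)\le2$.

For $j\notin J$, let $f(t)=t\ln t-t+1\ge0$, so that $\mathbb E_xf(t)=\mathrm{KL}(\mu_{j,y}\|\mu)$. We have $f(t)\ge at-e^a+1$ for every real $a$. Taking $a=\pm\eta$ and using $\eta\le e^\eta-1\le\eta e^\eta$ gives
$$f(t)\ge\eta(t-e^\eta),\qquad f(t)\ge(1-e^{-\eta})(1-e^\eta t).$$
At most one summand of $h$ is nonzero, and $\eta\ge1-e^{-\eta}$. Hence $h\le f/(1-e^{-\eta})$. Sum over $j$, average over $y$, and apply (3). ∎

**Proof of Theorem 3.** Write $\mathcal A$ for Algorithm 1. Fix $D'$ with $k$ masked slots, one of which is $i$, and put $N'=N+k$. Let $Z_1,\dots,Z_{N'}$ be the decoys drawn on input $D'$. Let $U(Z)$ be the resulting pool, and let $O=\mathcal B(U(Z),D')$. Define
$$P=\mathrm{law}(O)=\mathcal A(D'),\qquad P_x=\mathrm{law}(O\mid Z_1=x).$$

*Removing the secret from the slot.* On input $D'[i\leftarrow x]$, the algorithm draws $N'-1$ decoys and also puts $x$ in the pool. Its pool therefore has the law of $U(Z)$ given $Z_1=x$. Label DP for each fixed pool, together with joint convexity, gives
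$$\Delta_{\epsilon_1}(\mathcal A(D'[i\leftarrow x]),P_x)\le\delta_1.\tag{4}$$

*Removing the secret from the pool.* Encode $O$ by replacing each of its $m$ strings with a pointer. The pointer names $\bot$, an unmasked slot of $D'$, or a decoy index, whichever matches first. There are $1+(n-k)+N'=M$ possible pointers. So the encoding $W$ takes at most $e^B(nM)^m$ values.

Let $J(W)$ be the set of decoy indices named by $W$. Since $D'$ is fixed, $O$ is a function of $Y=(W,Z_{J(W)})$. Since $U(Z)$ is symmetric in the decoys, $\mathrm{law}(O\mid Z_j=x)=P_x$ for every $j$. Lemma 8 and post-processing give
$$N'\,\mathbb E_{x\sim\mu}\Delta_\eta(P_x,P)\le2m+\frac{B+m\ln(nM)}{1-e^{-\eta}}.$$
Thus $\mathbb E_x\Delta_\eta(P_x,P)\le\beta$. Combining this with (4) by means of (1) proves the first claim.

For the converse, an average of $K$ nonnegative terms is at most $\delta$, so each term is at most $K\delta$. To compare two strings, pass through the masked corpus and apply (1). ∎

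**Proof of Theorem 4.** *Confidentiality.* Fix the pool and the contexts. Given the earlier transcript, the law of $(S_t,w_t)$ does not depend on the slots. Changing one slot moves $r_t$ by at most $2/n$.

We use the following facts from Bun and Steinke (2016). An adaptive sequence of $T$ Gaussian mechanisms with sensitivity $s$ and variance $\sigma^2$ is $\rho$-zCDP with $\rho=Ts^2/(2\sigma^2)$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta_1)},\delta_1)$-DP.

Here $\rho=\epsilon^2/(36\ln(4/\delta))$, so Algorithm 2 is $(\epsilon/2,\delta/4)$-label DP. It has size $(m,0)$. Take $\eta=\epsilon/2$ in Theorem 3. Since $1-e^{-\eta}\ge\epsilon/3$, (2) gives
$$\beta\le\frac{5m\ln(nM)}{\epsilon N}\le\frac\delta4.$$
The additive parameter is at most $e^{1/2}\delta/2\le\delta$. The last call to $\mathrm{Train}$ is post-processing.

*Accuracy.* Define the potential
$$\Phi_t=\frac1n\sum_i\ln\frac1{\nu_i^t(x_i)}.$$
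It is nonnegative, and $\Phi_1\le\ln M$. With $g_i(u)=g(w_t,(c_i,u))$, the update rule gives
$$\Phi_{t+1}-\Phi_t=\frac1n\sum_i\Big(\ln\mathbb E_{u\sim\nu_i^t}e^{\langle\tilde r_t,g_i(u)\rangle}-\langle\tilde r_t,g_i(x_i)\rangle\Big).$$
Condition on everything before the noise of round $t$. Jensen's inequality and the Gaussian moment generating function give the first inequality below. Hoeffding's lemma gives the second.
$$\mathbb E\ln\mathbb E_ue^{\langle\tilde r_t,g_i(u)\rangle}\le\ln\mathbb E_ue^{\langle r_t,g_i(u)\rangle}+\frac{\sigma^2}2\le\langle r_t,\mathbb E_ug_i(u)\rangle+\frac{\|r_t\|^2+\sigma^2}2.$$
The average over $i$ of $\mathbb E_ug_i(u)-g_i(x_i)$ is $-r_t$. So the conditional expectation of $\Phi_{t+1}-\Phi_t$ is at most $(\sigma^2-\|r_t\|^2)/2$. Summing over $t$ and using $\epsilon n\le T\le2\epsilon n$,
$$\mathbb E\|r_\tau\|^2\le\frac{2\ln M}T+\sigma^2\le\alpha^2.$$
The pairs $(\nu^\tau,w)$ and $(\nu^\tau,w_\tau)$ have the same law, which proves the main bound.

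For the three consequences, write $\nu=\nu^\tau$. Given $\nu$, the list $S_\tau$ consists of independent samples from $\nu$.

*Part 1.* Take $g(w,s)=\phi(s)$, and let $\mathrm{Train}$ average $\phi$ over its input. The expected squared bias is at most $\alpha^2$, and the variance is at most $1/m$.

*Part 2.* Let $g$ be a subgradient. Let $\mathrm{Train}$ run one pass of projected SGD from $v_1=0$ with step $1/\sqrt m$, and return a uniformly random one of $v_1,\dots,v_m$. Let $v^*$ minimize $L_D$ on the unit ball. Telescoping $\|v_j-v^*\|^2$ gives $\sum_j\langle g(v_j,s_j),v_j-v^*\rangle\le\sqrt m$. Given $\nu$, the sample $s_j$ is independent of $v_j$, so $\mathbb E\langle g(w,\nu),w-v^*\rangle\le1/\sqrt m$. By convexity and $\|w-v^*\|\le2$,
$$\mathbb EL_D(w)-L_D(v^*)\le\mathbb E\langle g(w,D),w-v^*\rangle\le1/\sqrt m+2\alpha.$$

*Part 3.* Take $g=\nabla\ell$ and the same trainer, without projection and with step $\lambda=\sqrt{2F/(Hm)}$. Smoothness gives
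$$\mathbb EL_\nu(v_{j+1})\le\mathbb EL_\nu(v_j)-\lambda\,\mathbb E\|\nabla L_\nu(v_j)\|^2+H\lambda^2/2.$$
Telescoping yields $\mathbb E\|\nabla L_\nu(w)\|^2\le\sqrt{2FH/m}\le1/n$. Combine this with the main bound using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Proof of Corollary 5.** Following Blum et al. (2008), let $\mathcal B$ be the $(\epsilon/2)$-DP exponential mechanism over lists $S\in([n]\times U)^m$, with cost $\sup_h|h(S)-h(D)|$. This cost has sensitivity $1/n$. So the expected cost exceeds the minimum by $O(m\ln(nM)/(\epsilon n))$.

By the VC uniform convergence theorem, some list of $m$ points of $D$ has cost $O(\sqrt{v/m})$. That list is a candidate, because $U$ contains every slot. Take $m=\Theta(v/\zeta^2)$ and $N$ as in (2). The hypothesis gives $m\le n$, hence $\ln(nM)=O(\ln(2n/\delta))$, and both error terms can be made at most $\zeta/2$. Confidentiality follows from Theorem 3 as in the preceding proof. ∎

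### A.2 Proofs of the optimality results

**Proof of Theorem 6.** *Upper bounds.* If $d\ge\epsilon n$, then $R=\min\{1,\ln(1/\delta)/(\epsilon n)\}$. Either output $0$ or apply Theorem 4, using $\delta\le1/n$.

If $d<\epsilon n$, ordinary DP algorithms suffice. For means, the Laplace and Gaussian mechanisms have squared errors $O(d^2/(\epsilon n)^2)$ and $O(d\ln(1/\delta)/(\epsilon n)^2)$. For convex losses, the exponential mechanism has excess risk $O(d/(\epsilon n))$ (Bassily et al., 2014). Also, $T'$ steps of full-batch projected gradient descent are DP with noise variance $\sigma'^2=O(T'\ln(1/\delta)/(\epsilon n)^2)$. They have excess risk $O(\sqrt{(1+d\sigma'^2)/T'})$, which is $O(\sqrt{d\ln(1/\delta)}/(\epsilon n))$ for $T'=n^2$.

*Lower bounds.* Put
$$b=\min\{d,\lfloor\epsilon n\rfloor,\lfloor\ln(1/\delta)/11\rfloor\},\qquad t=\lfloor b/\epsilon\rfloor,\qquad G=\lfloor\kappa/b\rfloor,\qquad K=16^b.$$
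Then $b\ge1$, $Gb\le d$, $Gt\le n$, and
$$G(t/n)^2\ge\frac{\kappa b}{8(\epsilon n)^2}=\Omega(R).$$
By a volume argument, the unit ball of $\mathbb R^b$ contains $K$ points $v_1,\dots,v_K$ at pairwise distance at least $1/16$. Let $\mu$ be uniform on $K$ strings, identified with $[K]$. Draw $X_1,\dots,X_G$ independently from $\mu$. The corpus has $t$ copies of $(a,X_a)$ for each context $a\in[G]$, and its other slots are masked.

Masking one slot changes the output by at most $K\delta$ in $\Delta_\epsilon$. Once all $t$ slots of group $a$ are masked, the output is independent of $X_a$. So any guess of $X_a$ from the output is correct with probability at most
$$\frac{e^{t\epsilon}}K+te^{t\epsilon}K\delta\le\Big(\frac e{16}\Big)^b+b(16e)^b\sqrt\delta\le\frac12.$$
Here we used $\delta/\epsilon\le\sqrt\delta\le e^{-5.5b}$ and $b(16e)^b\le e^{4.5b}/2$.

Split the first $Gb$ coordinates into $G$ blocks, and let $w_a$ denote block $a$ of $w$. Masked data points have feature $0$ and loss $0$.

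For means, let $\phi(a,x)$ equal $v_x$ in block $a$ and $0$ elsewhere. Guess $X_a$ by the point $v_x$ nearest to $(n/t)w_a$. A wrong guess forces an error of at least $t/(32n)$ in that block. The mean squared error is therefore at least $G(t/n)^2/2048=\Omega(R)$.

For convex learning, let $\ell(w,(a,x))=\|w_a-v_x/\sqrt G\|$. The minimum of $L_D$ on the unit ball is $0$. Guess $X_a$ by the point nearest to $\sqrt G\,w_a$. A wrong guess contributes at least $t/(32n\sqrt G)$ to $L_D(w)$. The expected excess risk is therefore at least $t\sqrt G/(64n)=\Omega(\sqrt R)$. ∎

Both parts of Theorem 7 follow from one lemma. Let $\theta$ be uniform on $[-1,1]^d$, and let $P_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta$. Let $D=(x_1,\dots,x_n)$ consist of independent samples from $P_\theta$, and let $D^{-i}$ be $D$ with slot $i$ masked.

**Lemma 9.** *Suppose an algorithm also receives $Q\ge0$ independent samples $z_j$ from $pP_\theta+(1-p)P_*$, where $P_*$ is a fixed distribution. Write $\mathcal A_\theta$ for its output law, averaged over these samples. Assume that $d\ge2000(n+Q)^4$ and that, for each $i$,*
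$$\mathbb E_{\theta,D}\,\Delta_\epsilon(\mathcal A_\theta(D),\mathcal A_\theta(D^{-i}))\le\delta'.$$
*Then its root mean squared error for $\phi(D)$ is at least $1/(18\sqrt k)-1/\sqrt n$, where $k=1+n\delta'+pQ$.*

*Proof.* Multiply the output by $\sqrt d$ and clip it to $[-1,1]^d$. Clipping does not increase the error. Call the result $\hat\theta$, and put $a^2=\mathbb E\|\hat\theta-\theta\|^2/d$. Let $b_j$ indicate that $z_j$ came from $P_\theta$. Set $y_i=x_i-\theta$ and $y'_j=b_j(z_j-\theta)$, and define
$$\Gamma=\mathbb E\Big\langle\hat\theta-\theta,\;\sum_iy_i+\sum_jy'_j\Big\rangle.$$

*Lower bound on $\Gamma$.* Fix a coordinate $l$, and condition on the indicators and on the other coordinates of $\theta$. Let $\psi(\theta_l)$ be the conditional mean of $\hat\theta_l$ given $\theta_l$. Differentiating the likelihood shows that coordinate $l$ contributes $\mathbb E[(1-\theta_l^2)\psi'(\theta_l)]$. After integration by parts, this equals
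$$2\,\mathbb E[\theta_l\psi]=\tfrac23+2\,\mathbb E[\theta_l(\psi-\theta_l)]\ge\tfrac13-\mathbb E(\hat\theta_l-\theta_l)^2.$$
Hence $\Gamma\ge d(1/3-a^2)$.

*Upper bound on $\Gamma$.* For fixed $\theta$ and $D$, let $P$ and $P_i$ be the laws of $\hat\theta$ on $D$ and on $D^{-i}$. Let $u_i=u_i(\hat\theta)\in[0,1]$ be the density of $(P-e^\epsilon P_i)_+$ with respect to $P$. Then $(1-u_i)P\le e^\epsilon P_i$, and the hypothesis gives $\mathbb Eu_i\le\delta'$.

On input $D^{-i}$, the output is independent of $y_i$ given $\theta$. The coordinates of $y_i$ are then independent and centered, with variance at most 1. Therefore
$$\mathbb E\big[(1-u_i)\,|\langle\hat\theta-\theta,y_i\rangle|\big]\le2e^\epsilon\sqrt d.$$
It remains to bound the contribution of $V=\sum_iu_iy_i+\sum_jy'_j$. Each of the vectors $y_i,y'_j$ has squared norm at most $4d$. Any two of them have expected absolute inner product at most $\sqrt d$. So
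$$\mathbb E\|V\|^2\le4d(n\delta'+pQ)+(n+Q)^2\sqrt d\le4dk.$$
Cauchy–Schwarz now gives
$$\Gamma\le2ad\sqrt k+2en\sqrt d\le2ad\sqrt k+d/6.$$

The two bounds imply $a^2+2a\sqrt k\ge1/6$, and hence $a\ge1/(18\sqrt k)$. Finally, $\mathbb E\|\phi(D)-\theta/\sqrt d\|^2\le1/n$, and the triangle inequality finishes the proof. ∎

**Proof of Theorem 7.** For part 1, take $Q=0$. The uniform prior does not depend on $\theta$, so any use of it can be built into the algorithm. Each $x_i$ is marginally uniform, so it lies outside $E$ with probability at most $\gamma$. Lemma 9 applies with $\delta'=\delta+\gamma$.

For part 2, take the prior $\mu_\theta=pP_\theta+(1-p)P_*$ with $p=\min\{1,\sqrt{n\delta/Q}\}$. Since $P_\theta\le\mu_\theta/p$, confidentiality for $\mu_\theta$ gives the hypothesis of Lemma 9 with $\delta'=\delta/p$. This choice of $p$ gives $n\delta/p+pQ\le n\delta+2\sqrt{n\delta Q}$.

In both parts, the worst-case error is at least the average error. ∎

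### A.3 Details that matter

1. **The pool and its weights must stay hidden.** A learner that prints $U$ is $(0,0)$-label DP and reveals every secret. This is why Theorem 3 limits the size of the output.

2. **Each mask needs an extra decoy.** Otherwise the size of the pool could reveal whether a slot was masked.

3. **The pool must be passed as a set.** The proof uses symmetry between the secret and the decoys. An implementation that lists the real strings first would break it.

4. **Priors may depend on the contexts.** If the contexts determine a prior $\mu_i$ for each slot, run DAT with $\mu=\frac1n\sum_i\mu_i$ and parameter $\delta/n$. Then $\mu_i\le n\mu$, and the error bounds change only by constant factors.

5. **Repeated secrets need deduplication.** Suppose we first mask every repeat of a slot value, in the spirit of CRT. Then any number of exact copies of $x\sim\mu$ are protected together with parameters $(\epsilon,2\delta)$, and accuracy refers to the deduplicated corpus.

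   To see this, first suppose $x$ does not occur in $D'$. The deduplicated corpora then differ by filling one fixed masked slot, and such $x$ contribute at most $\delta$ by Theorem 4. If $x$ does occur in $D'$, the two corpora have the same pool distribution and differ in at most two slots. Label DP and (1) then give $\Delta_\epsilon\le\delta$.
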